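\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Cube-Root Laws for Loss Systems with Advanced Reservation\\ and Continuous Reservation and Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a pool of $C$ reusable units that Poisson customers reserve in advance. Blocking in large systems of this kind has mainly been studied through infinite-server bounds. We find the asymptotics of the true blocking probability as a function of the reservation time. We assume that the reservation and service times, which may be dependent, have a positive Lipschitz density on a rectangle, with service times bounded away from zero. If the offered load is $O(C)$ and exceeds $C$ by much more than $C^{2/3}$, the blocking probability falls from one to zero across a window of reservation times of width $C^{-1/3}$, and its profile is Chernoff's distribution. The mean idle capacity is then an explicit multiple of $C^{1/3}$. In the Halfin--Whitt regime, the overall blocking probability is asymptotic to a constant times $C^{-1/2}$, which we characterize, while last-minute customers are blocked with probability of order $C^{-1/6}$. We also find the profile between these regimes. The proofs rest on an exact identity: the last sold-out point of the calendar is the \emph{location} of the maximum of a walk of starts and departures. As an application, we obtain the leading term of the revenue loss of class selection policies.
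\end{abstract}

\section{Introduction}

In a loss system with advanced reservation, each customer asks for one of $C$ identical units during a future interval. The request is granted at once if a unit is free at every point of that interval, and is lost otherwise. Hotels and rental fleets are the standard examples. Without reservations, Erlang's formula gives the blocking probability. With reservations, the state is an entire booking calendar and no comparable formula is known.

\citet{LS} identified the blocking probability as the central quantity of this model. They bounded it by the probability that an infinite-server system exceeds level $C$. For discrete reservation and service times, their bound tends to $1/2$ for the latest bookers when the offered load equals $C$, and to zero when the load is a fixed fraction below $C$. This leaves open how often customers are really blocked at or above capacity, how early one must book, and how much capacity is wasted. We answer these questions for continuous reservation and service times.

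\subsection{Main results and contributions of this paper}

Requests arrive at rate $\lambda$, with reservation time $D$ and service time $S$. The offered load is $\rho=\lambda\E S$.

\begin{assumption}\label{ass}
The pair $(D,S)$ has a strictly positive Lipschitz density $p$ on $[0,u]\times[1,v]$, where $u>0$ and $v>1$. The rate $\lambda$ tends to infinity and $\rho/C$ stays bounded.
\end{assumption}

Let $f$, $F$ and $\bar F=1-F$ be the density, distribution function and tail of $D$. In steady state, let $Q(d,s)$ be the blocking probability of a request with $D=d$ and $S=s$, let $B=\E Q(D,S)$, and let $I$ be the number of idle units. Define $d^*\in[0,u)$ and two scales by
\begin{equation}\label{scales}
\lambda\E[S;D>d^*]=\min(C,\rho),\qquad
\delta=\Big(\frac{2\bar F(d^*)}{\lambda f(d^*)^2}\Big)^{1/3},\qquad
\gamma=\lambda f(d^*)\delta^2 .
\end{equation}
Thus $\delta\asymp\lambda^{-1/3}$, $\gamma\asymp\lambda^{1/3}$ and $d^*\asymp(\rho-C)^+/\lambda$. Let $W$ be a two-sided standard Brownian motion.

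Our first result covers overloads of order $\lambda^{2/3}$ and larger.

\begin{theorem}\label{over}
Under Assumption \ref{ass}, suppose that $d^*/\delta\to\alpha\in(0,\infty]$. Let $\psi(z)=\int_0^z\max(z',-\alpha)\,dz'$, and let $X$ be the maximizer of $W(z)-\psi(z)$ over $\mathbb R$.
\begin{enumerate}[(a)]
\item Uniformly in $d$ and $s$, $\;Q(d,s)=\P(d^*+\delta X>d)+o(1)$.
\item $I/\gamma$ converges in distribution to $\inf_t\max_z\{W(z)-\psi(z-t)+\psi(-t)\}$, and $\E I/\gamma\to\E[X\psi'(X)]$.
\end{enumerate}
\end{theorem}

If $\rho-C\gg\lambda^{2/3}$, then $\alpha=\infty$ and $X$ is distributed as $2^{2/3}Z$, where $Z=\arg\max\{W(z)-z^2\}$ has Chernoff's distribution. The theorem then reads
\begin{gather}
Q(d,s)=\P\Big(d^*+2\Big(\frac{\bar F(d^*)}{\lambda f(d^*)^2}\Big)^{1/3}Z>d\Big)+o(1),\label{chernoff}\\
\E I\sim4\operatorname{Var}(Z)\Big(\frac{\lambda\bar F(d^*)^2}{f(d^*)}\Big)^{1/3},\qquad 4\operatorname{Var}(Z)\approx1.054.\label{idle}
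\end{gather}
The service time distribution, and its dependence on $D$, enter these formulas only through $d^*$.

Our second result covers critical loading, including $C=\rho$. Let $g_0$ be the density of $S$ given $D=0$. For a locally bounded function $\xi$, define $U=U[\xi]$ by $U(x)=0$ for $x<0$ and
\begin{equation}\label{reg}
U(x)=\sup_{0\le y\le x}\Big(\xi(y)+\int_1^v g_0(s)U(y-s)\,ds\Big)^+,\qquad x\ge0 .
\end{equation}
This determines $U$ one unit interval at a time. Let $M_+$ and $X_+$ be the maximum and the maximizer of $W(z)-z^2/2$ over $z\ge0$.

\begin{theorem}\label{crit}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item If $(C-\rho)/\sqrt\lambda\to\beta\in\mathbb R$, then $\sqrt\lambda\,B$ converges to a constant $\ell(\beta)\in(0,\infty)$. It is determined by
\[
\frac{\E U[\xi](T)}{T+v}\le\ell(\beta)\le\frac{\E U[\xi](T)}{T}\qquad\text{for all }T>0,
\]
where $\xi$ is the continuous stationary Gaussian process with mean $-\beta$ and covariance $\E(S-|x|)^+$ at lag $x$.
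\item If $\rho-o(\lambda^{2/3})\le C\le\rho+O(\sqrt\lambda)$, then uniformly in $d$ and $s$,
\[
Q(d,s)=\gamma B\,\big(\E[M_+;X_+>d/\delta]+o(1)\big).
\]
\end{enumerate}
\end{theorem}

In the regime of part (a), a customer who wants service immediately is therefore blocked with probability asymptotic to $\ell(\beta)(4/f(0))^{1/3}\,\E M_+\;\lambda^{-1/6}$. Both theorems concern the finite-capacity system in steady state. They do not cover the discrete distributions of \citet{LS}, because our proofs use the density of both $D$ and $S$.

\subsection{Relevant Literature}

Loss systems without reservations are surveyed by \citet{Kelly}, and their square-root asymptotics are in \citet{Jag}. Exact results with reservations have been obtained for special cases, chiefly with a single server \citep{Vir,CJP,VLB}. For large systems, the closest works are \citet{LS}, its journal version \citep{CLS}, and \citet{MT}. They replace the system by an infinite-server one. \citet{LS} and \citet{CLS} use the resulting bounds to extend the class selection policy of \citet{LR} to reservations. We know of no earlier limit law for the true blocking probability as a function of the reservation time, or for the idle capacity.

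Several of our ideas have precedents. A walk that steps up at reserved starts and down at departures appears in \citet{LS}, who study the height of its maximum. Passing between a threshold and the location of a maximum is the switch relation of isotonic estimation \citep{Gr85}. The law of $Z$ is due to \citet{Ch}. It was expressed through Airy functions by \citet{Gr89} and computed by \citet{GW}. Our localization of the maximizer follows \citet{KP}. Regulator equations with a convolution term, like \eqref{reg}, appear in \citet{Reed} for many-server queues, and in \citet{WC} for fluid limits of loss queues without reservations.

\subsection{Structure of this paper}

Section \ref{model} defines the model. Section \ref{analysis} proves the two theorems. Section \ref{rm} applies them to revenue management, and Section \ref{con} lists open problems. Technical lemmas are proved in the Appendix.

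\section{Loss Systems with Advanced Reservation}\label{model}

Requests $(t,d,s)$ form a Poisson process on $\mathbb R\times[0,u]\times[1,v]$ with intensity $\lambda p(d,s)$. Several customer classes can be merged into one such process. The request $(t,d,s)$ arrives at time $t$ and asks for the interval $(y,y+s]$, where $y=t+d$. We call $y$ its \emph{start} and $y+s$ its \emph{end}. Points of the service calendar are called \emph{positions}, to distinguish them from arrival times.

Let $Y_t(x)$ be the number of accepted requests that arrived strictly before $t$ and cover position $x$. We write $t+$ when an arrival at $t$ is included. Position $x$ is \emph{full} at time $t$ if $Y_t(x)=C$. A request is accepted if and only if its interval contains no full position when it arrives.

After a period of length $u+v$ without arrivals, earlier decisions have no further effect. Such periods occur arbitrarily far in the past, so the rule defines a unique stationary system on the whole line. Let $Y(x)$ be the final value of $Y_t(x)$, and let $I(x)=C-Y(x)$. Then $I$ has the law of $I(0)$, and $Q(d,s)$ is the probability that $(d,d+s]$ contains a position that is full at time $0$. Let $N(x)$ be the number of all requests, accepted or not, that cover $x$. It is Poisson with mean $\rho$.

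Throughout, $\lambda$ is large, and
\[
L=\log\lambda,\qquad\eta=L\lambda^{-1/3},\qquad\zeta=L^2\lambda^{-1/2}.
\]
A quantity is \emph{negligible} if it is $O(\lambda^{-k})$ for every $k$. The letter $c$ denotes a positive constant that may change between occurrences. Constants depend on $p$ only through $u$, $v$, its extreme values and its Lipschitz constant. Since $\rho/C$ is bounded, $d^*\le u-c$.

\section{An Asymptotic Analysis of Blocking Probabilities}\label{analysis}

We first show that the last full position is the location of the maximum of a walk. The up-steps of this walk are Poisson, but its down-steps depend on all earlier decisions. The main difficulty is to show that, in steady state, their rate is constant to within $o(\lambda^{2/3})$. We do this with two applications of a maximum principle. The walk is then locally a Brownian motion with a known drift.

\subsection{An Exact Representation}

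Let $\theta(t)$ be the largest position that is full at time $t$. Almost surely, $\theta$ is a finite, nondecreasing, left-continuous step function, unbounded in both directions. Define the walk $V_t$, up to an additive constant, as follows. For $x'<x$, the increment $V_t(x)-V_t(x')$ is the number of starts in $[x',x)$ of \emph{all} requests that arrived before $t$, minus the number of ends in $[x',x)$ of the \emph{accepted} ones.

\begin{lemma}\label{argmax}
The position $\theta(t)$ is the largest maximizer of $V_t$. Moreover, $\max V_t-V_t(x)\ge C-Y_t(x)$ for all $x$, with equality if $x\ge\theta(t)$.
\end{lemma}

\begin{proof}
The function $V_t-Y_t$ increases by one at each rejected start and is otherwise constant. A rejected request contains a full position, so it starts before $\theta(t)$. Hence $V_t-Y_t$ is nondecreasing, and is constant on $[\theta(t),\infty)$. Also $Y_t\le C$, with equality at $\theta(t)$ and at no later position. Both claims follow.
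\end{proof}

Call a request \emph{clear} if its start is at least $\theta(t)$ at its arrival time $t$, and \emph{late} otherwise. Clear requests are accepted, whatever their length. Put
\[
\tau(y)=\inf\{t:\theta(t)>y\},\qquad H(y)=y-\tau(y),\qquad h(y)=\min\{H(y)^+,u\}.
\]
A request with start $y$ is clear if and only if $t\le\tau(y)$, that is, $d\ge H(y)$. The values of $\theta$ cut the calendar into \emph{segments} $[x',x'')$, whose endpoints are eventually full. On each segment $\tau$ is constant, so $H$ increases with slope one. Since $\tau$ is nondecreasing,
\begin{equation}\label{slope}
h(y+r)\le h(y)+r\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{geom}
Let $H(y)\ge0$ and $t=\tau(y)$. There is a position $x\in[y,y+u]$ with $x\le\theta(t+)$ that is full at time $t+$, and for which $k=\min(x-t,u)$ satisfies
\[
x-y=k-h(y),\qquad k\le\sup_{[y,y+u]}h .
\]
If $x-y<1$, then any late request with start $y$ is rejected.
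\end{lemma}

\subsection{Locating the Sold-Out Horizon}

Whether a request is clear is predictable in arrival time. Counts of clear requests therefore have explicit compensators. The compensators of the numbers of clear requests that start in an interval $J$, that end in $J$, and that cover $x$ are, respectively, $\lambda\int_J\bar F(h(y))\,dy$, $\;\lambda\int_J\Phi(x)\,dx$ and $\lambda\Gamma(x)$, where
\begin{align*}
\Phi(x)&=\int_1^v\int_{h(x-s)}^u p(d,s)\,dd\,ds,\\
\Gamma(x)&=\int_0^v\int_{h(x-r)}^u\int_{\max(r,1)}^v p(d,s)\,ds\,dd\,dr .
\end{align*}
If $h\equiv m$, then $\Phi=\bar F(m)$ and $\Gamma=\E[S;D>m]$. Substituting $y=x-s$ shows that $\Phi$ is Lipschitz, with a constant that does not depend on $h$.

\begin{lemma}\label{conc}
There is an event $\cE$, whose complement has negligible probability, on which each of the following counts is within $O(L\sqrt n+L^2)$ of its compensator $n$. The bound holds simultaneously for all intervals $J\subset[-\lambda,\lambda]$, all intervals $J'$ and all $|x|\le\lambda$.
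\begin{enumerate}[(a)]
\item The number of requests with start in $J$ and arrival time in $J'$.
\item The numbers of clear requests, of late requests, and of all requests that start in $J$, that end in $J$, or that cover $x$.
\end{enumerate}
\end{lemma}

The next lemma is the maximum principle.

\begin{lemma}\label{mp}
For each $c>0$ there is a constant $\Lambda$ with the following property. Let $e$ be bounded, measurable and nonnegative on $[y_0-\Lambda,y_0]$, let $\varepsilon\ge0$, and suppose that
\[
e(y)\ge c\int_1^v e(y-s)\,ds-\varepsilon\qquad\text{for }y\in[y_0-\Lambda+v,y_0].
\]
Then $\int_Je=O(e(y_0)+\varepsilon)$ for some interval $J\subset[y_0-\Lambda,y_0]$ of length $v+3$.
\end{lemma}

\begin{proposition}\label{upper}
On $\cE$, we have $h(y)\le d^*+O(\eta)$ for $|y|\le\lambda/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a local inequality.} Suppose that $|y|\le0.9\lambda$ and that $h\le m\le u$ on $[y-v,y+u]$. Put $e=m-h$ and $c=\min\{\min p/\max f,\,1/u,\,1/v\}$. We claim that
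\begin{equation}\label{sub}
e(y)\ge c\int_1^ve(y-s)\,ds-O(\eta).
\end{equation}
If $H(y)<0$, then $e(y)=m$ and the claim is immediate. Otherwise take $t$, $x$ and $k\le m$ from Lemma \ref{geom}.

Since $Y_{t+}(x)=C\ge Y_{t+}(x-\eta)$, the requests accepted by time $t$ have at least as many starts as ends in $[x-\eta,x)$. By Lemma \ref{conc}, there are at most $\lambda\eta\bar F(k-\eta)+O(\lambda\eta^2)$ such starts. A clear request that ends in $[x-\eta,x)$ starts before $\theta(t+)$, so it arrived by time $t$ and was accepted. Hence there are at least $\lambda\eta\Phi(x)-O(\lambda\eta^2)$ such ends. It follows that
\[
\bar F(m)+(\min p)\int_1^ve(x-s)\,ds\le\Phi(x)\le\bar F(m)+(\max f)(m-k)+O(\eta).
\]
Thus $m-k\ge c\int_1^ve(x-s)\,ds-O(\eta)$. Replacing $x$ by $y$ changes the integral by at most $u(x-y)$. Since $e(y)=m-k+(x-y)$ and $cu\le1$, we obtain \eqref{sub}.

\emph{Step 2: an almost maximal point.} Fix $|y_1|\le\lambda/2$. Choose $y_0$ that maximizes $h(y)-\eta|y-y_1|$ over $\mathbb R$ to within $\eta$. Then $|y_0-y_1|\le u/\eta+1=o(\lambda)$. Let $m$ be the supremum of $h$ on $[y_0-\Lambda,y_0+u]$. We have $m\ge h(y_1)-\eta$ and $e(y_0)=O(\eta)$. By \eqref{sub} and Lemma \ref{mp}, $\int_Je=O(\eta)$ on some interval $J=[a,a+v+3]$.

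By \eqref{slope}, $e(y+r)\ge e(y)-r$, so $e<1$ on $[a,a+v+2]$. Lemma \ref{geom} now shows that every late request starting in $[a,a+v+2]$ is rejected.

If $H<0$ throughout $[a+v,a+v+1]$, then $e=m$ there, so $m=O(\eta)$ and we are done. Otherwise Lemma \ref{geom} gives an eventually full position $x\in[a+v,a+v+2]$. Every accepted request that covers $x$ is clear, so
\[
C\le\lambda\Gamma(x)+O(L\sqrt\lambda)\le\lambda\E[S;D>m]+O(\lambda\eta).
\]
By \eqref{scales} and the positivity of $f$, this gives $m\le d^*+O(\eta)$.
\end{proof}

\begin{proposition}\label{rate}
On $\cE$, the following hold for $|x|\le\lambda/4$.
\begin{enumerate}[(a)]
\item $h(x)\ge d^*-O(\sqrt\eta)$, and any late request with start $x$ is rejected.
\item $\Phi(x)=\bar F(d^*)+O(\zeta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in $|x|\le\lambda/3$. Let $m=d^*+O(\eta)<u$ be the bound of Proposition \ref{upper}, and put $e=m-h\ge0$ and $w=d^*-h$.

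\emph{Step 1: part (a).} If $C\le\rho$, then
\[
C+O(L\sqrt\lambda)\ge\lambda\Gamma(x)\ge\lambda\E[S;D>m]+\lambda(\min f)\int_{x-1}^xe ,
\]
so $\int_{x-1}^xe=O(\eta)$. If $C>\rho$, the same bound holds because $e\le m=O(\eta)$. By \eqref{slope}, $e=O(\sqrt\eta)$, and Lemma \ref{geom} gives (a). We also obtain
\begin{equation}\label{crude}
\int_{x-v}^x|w|=O(\eta),\qquad\int_{x-v}^xw^2=O(\eta^{3/2})=O(\zeta),\qquad\Phi(x)=\bar F(d^*)+O(\eta).
\end{equation}

\emph{Step 2: little capacity is idle.} We show that
\begin{equation}\label{little}
Y(x)\ge\min(C,\rho)-O(\lambda\zeta).
\end{equation}
Let $x'$ be the left endpoint of the segment containing $x$. Then
\begin{equation}\label{saw}
H(y)\le m-(x-y)\qquad\text{for }y\in[x',x].
\end{equation}
If $x-x'>v$, then $h\le d^*$ on $[x-v,x]$ except on an interval of length $O(\eta)$, where $h\le m$. Thus $\Gamma(x)\ge\E[S;D>d^*]-O(\eta^2)$, which gives \eqref{little}.

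If $x-x'\le v$, then $Y(x')=C$ and part (a) give
\[
Y(x)=C+\lambda\int_{x'}^x\big(\bar F(h(y))-\Phi(y)\big)\,dy+O(L\sqrt\lambda).
\]
We have $\Phi\le\min\{1,\bar F(d^*)+O(\eta)\}$. By \eqref{saw}, the integrand is therefore nonnegative except on an interval of length $O(\eta)$, where it is at least $-O(\eta)$. Again \eqref{little} follows.

\emph{Step 3: deconvolution.} Let $g(s)=p(d^*,s)/f(d^*)$, and let $\bar G(r)=\int_r^\infty g$ for $r\ge0$. Extend both by zero, and put $a=\bar G*w$ and $b=g*w$. Since $p$ is Lipschitz, \eqref{crude} gives
\begin{equation}\label{lin}
\begin{aligned}
Y(x)&=\min(C,\rho)+\lambda f(d^*)a(x)+O(\lambda\zeta),\\
\Phi(x)&=\bar F(d^*)+f(d^*)b(x)+O(\zeta).
\end{aligned}
\end{equation}
By \eqref{little}, $a\ge-O(\zeta)$. Also $a\le O(\zeta)$: use $Y\le C$ if $C\le\rho$, and $w\le0$ if $C>\rho$.

The function $a$ is Lipschitz and $a'=w-b$. Hence $b=g*b+g*a'$. Integration by parts gives $g*a'=O(\zeta)$, because $g$ has bounded variation. Therefore
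\[
b=g*b+O(\zeta),\qquad\bar G*b=g*a=O(\zeta).
\]
Fix $|y_1|\le\lambda/4$, and let $y_0$ maximize $b(y)-\zeta|y-y_1|$. As $|b|\le u$, we have $|y_0-y_1|=o(\lambda)$. Let $m'$ be the maximum of $b$ on $[y_0-\Lambda,y_0]$. Since $g$ is bounded below on $[1,v]$, Lemma \ref{mp} applies to $m'-b$ with $\varepsilon=O(\zeta)$, and yields $\int_J(m'-b)=O(\zeta)$. Evaluating $\bar G*b$ at the right endpoint of $J$ gives $m'\int\bar G=O(\zeta)$. Thus $b(y_1)\le m'=O(\zeta)$. The same argument applies to $-b$, and \eqref{lin} proves (b).
\end{proof}

We record three consequences. On $\cE$,
\begin{equation}\label{hor}
\theta(t)\le t+d^*+O(\eta)\qquad(|t|\le1),
\end{equation}
because $\theta(t)>y$ implies $H(y)>y-t$. Next, uniformly in $d$ and $s$,
\begin{equation}\label{Qtheta}
Q(d,s)=\P(\theta(0)>d)+\text{negligible}.
\end{equation}
Finally, clear requests arrive at rate $\lambda\E\Phi(0)$, so $B=F(d^*)+O(\zeta)$.

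\subsection{The Overloaded Regime}

Let $M(x)$ be the compensated number of starts in $[d^*,x)$ of requests arriving before time $0$, minus the compensated number of clear ends in $[d^*,x)$. For $x<d^*$, use $[x,d^*)$ and reverse the sign.

\begin{lemma}\label{clt}
There are continuous processes $\tilde M$ that converge in distribution to $W$, locally uniformly, and satisfy $\E\sup_{|z|\le A}|\tilde M(z)|^4=O(A^2)$ for $A\ge1$. On $\cE$, we have $M(d^*+\delta z)/\gamma=\tilde M(z)+o(1)$ uniformly over $d^*+\delta z\in[-v,u+1]$.
\end{lemma}

\begin{lemma}\label{mean}
For $\alpha\in(0,\infty]$, let $G(t)=\max_z\{W(z)-\psi(z-t)+\psi(-t)\}$. Then $\E\inf_tG(t)=\E[X\psi'(X)]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{over}]
We work on $\cE$. Here $\rho-C\ge c\lambda^{2/3}$, so $N(0)>C$. If $\theta(0)\le-v$, all requests covering $0$ would be clear and hence accepted, which is impossible. With \eqref{hor}, this gives $-v<\theta(0)\le d^*+1/4$.

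By Proposition \ref{rate}(a), the accepted requests near the origin are exactly the clear ones. A clear request that ends before $d^*+1/4$ starts at some $y<d^*-3/4$. It arrived by time $y-h(y)<-1/2$. Thus, for $|t|\le1/2$, the down-steps of $V_t$ on $[-v,d^*+1/4)$ are exactly the clear ends. Proposition \ref{rate}(b) gives, for $x=d^*+\delta z$ in this range,
\begin{equation}\label{walk}
\frac{V_0(x)-V_0(d^*)}{\gamma}=\tilde M(z)+\frac\lambda\gamma\int_{d^*}^x\big(\bar F(y)-\bar F(d^*)\big)\,dy+o(1+|z|).
\end{equation}
The middle term converges to $-\psi(z)$ locally uniformly. Since $\alpha>0$, it is at most $-c|z|$ for $|z|\ge1$.

Apply the moment bound of Lemma \ref{clt} on the shells $2^j\le|z|<2^{j+1}$, and use Lemma \ref{argmax}. For large $A$ we obtain
\begin{equation}\label{tails}
\P\big(|\theta(0)-d^*|>A\delta,\ \cE\big)+\P\big(\max V_0-V_0(d^*)>A\gamma,\ \cE\big)=O(A^{-2}).
\end{equation}
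The process $W-\psi$ has a unique maximizer almost surely \citep[Lemma 2.6]{KP}. Locally uniform convergence in \eqref{walk} and the tightness in \eqref{tails} therefore imply $(\theta(0)-d^*)/\delta\Rightarrow X$. The law of $X$ has no atoms, since a fixed point is almost surely not a local maximum of $W-\psi$. Part (a) now follows from \eqref{Qtheta}.

For part (b), put $G_\lambda(t)=(\max V_{\delta t}-V_{\delta t}(d^*))/\gamma$. By Lemma \ref{argmax}, $I(d^*)\le\gamma G_\lambda(t)$ for all $t$. At $\delta t=\tau(d^*)$, the same lemma gives $\gamma G_\lambda(t)=C-Y_{\tau(d^*)}(d^*)$. Every accepted request that covers $d^*$ is clear, so it arrived no later than $\tau(d^*)$. Hence
\[
I(d^*)\le\gamma\inf_tG_\lambda(t)\le\gamma G_\lambda(\tau(d^*)/\delta)\le I(d^*)+1 .
\]
By stationarity and \eqref{tails}, $\tau(d^*)/\delta$ is tight. So is $(\theta(\delta t)-d^*)/\delta$, uniformly for bounded $t$, because $\theta$ is monotone.

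Near $d^*$, the increments of $V_{\delta t}$ and $V_0$ differ only through the starts of requests that arrive between times $0$ and $\delta t$. For bounded $t$ and $z$, this count has compensator $O(\gamma)$, so by Lemma \ref{conc}(a) its error is $o(\gamma)$. Consequently
\[
\frac{V_{\delta t}(d^*+\delta z)-V_{\delta t}(d^*)}{\gamma}\ \Rightarrow\ W(z)-\psi(z-t)+\psi(-t),
\]
locally uniformly in $(t,z)$. It follows that $I/\gamma\Rightarrow\inf_tG(t)$. The bounds $I(d^*)\le\gamma G_\lambda(0)$ and \eqref{tails} on $\cE$, and $I\le C$ off $\cE$, give uniform integrability. Lemma \ref{mean} completes the proof.
\end{proof}

\subsection{The Critical Regime}

\begin{proof}[Proof of Theorem \ref{crit}(a)]
Here $d^*=O(\lambda^{-1/2})$. Fix $T$ and work on $\cE$, at bounded positions. Propositions \ref{upper} and \ref{rate}(b) give $h=O(\eta)$ and $\int_{x-v}^xh=O(\zeta)$. Define
\[
\xi_\lambda(x)=\frac{N(x)-C}{\sqrt\lambda},\qquad U_\lambda(x)=\sqrt\lambda\int_0^xF(h(y))\,dy .
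\]
The number of late requests that cover $x$ is $N(x)-Y(x)$. Its compensator is $O(\lambda\zeta)$, so its error is $o(\sqrt\lambda)$. Replacing the conditional law of $S$ by $g_0$ changes the compensator by $O(\lambda\eta\zeta)$. Therefore, uniformly on $[0,T]$,
\[
\frac{I(x)}{\sqrt\lambda}=U_\lambda(x)-(g_0*U_\lambda)(x)-\xi_\lambda(x)+o(1).
\]
The left side is nonnegative, and it vanishes at the endpoints of segments. By \eqref{saw}, $U_\lambda$ increases by $O(\sqrt\lambda\,\eta^2)=o(1)$ within one segment. Since $U_\lambda$ is nondecreasing and $U_\lambda(0)=0$, it follows that
\[
U_\lambda(x)=\sup_{0\le y\le x}\big(\xi_\lambda(y)+(g_0*U_\lambda)(y)\big)^++o(1),\qquad 0\le x\le T .
\]
Compare this with \eqref{reg}. On $[-v,0)$, the difference $U_\lambda-U[\xi_\lambda]$ lies between $U_\lambda(-v)$ and $0$. As $g_0$ is a probability density on $[1,v]$, induction over unit intervals gives
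\[
U_\lambda(-v)-o(1)\le U_\lambda(T)-U[\xi_\lambda](T)\le o(1).
\]
By stationarity and \eqref{Qtheta}, $\E U_\lambda(x)=x\sqrt\lambda B+o(1)$. The complement of $\cE$ contributes negligibly to all expectations here, so
\begin{equation}\label{sand}
T\sqrt\lambda B-o(1)\le\E U[\xi_\lambda](T)\le(T+v)\sqrt\lambda B+o(1).
\end{equation}

The process $N$ is a stationary $M/G/\infty$ queue. The argument for Lemma \ref{clt} gives the classical limit $\xi_\lambda\Rightarrow\xi$, uniformly on $[0,T]$, with bounded second moments of the supremum. The map $\xi\mapsto U[\xi](T)$ is Lipschitz in the uniform norm, with constant $T+1$. Hence $\E U[\xi_\lambda](T)\to\E U[\xi](T)$, which is finite and at least $\E\xi(0)^+>0$.

By \eqref{sand}, all limit points of $\sqrt\lambda B$ obey the stated bounds for every $T$. The ratio of these bounds tends to one, so there is only one limit point.
\end{proof}

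Part (b) concerns rare events, so we need a limit theorem conditional on the past. Assume the hypotheses of part (b), so that $d^*=o(\delta)$. Let $V$ be the walk $V_t$ with $t=\infty$, and put
\[
\Delta(x)=\max_{x'\le x}V(x')-V(x).
\]
This process is stationary. It lies in $[0,C]$, because $V-Y$ is nondecreasing.

For $0\le x\le1$, count the following in $[0,x)$: all starts, $\Pi(x)$; starts of requests that arrived before time $0$, $\Pi_0(x)$; all ends, $\Xi(x)$; and rejected ends, $R(x)$. Then
\begin{equation}\label{dec}
\begin{aligned}
V(x)-V(0)&=\Pi(x)-\Xi(x)+R(x),\\
V_0(x)-V_0(0)&=\Pi_0(x)-\Xi(x)+R(x).
\end{aligned}
\end{equation}
The walks $V$ and $V_0$ have the same increments on $(-\infty,0]$. On $\cE$, Proposition \ref{rate} and Lemma \ref{conc} give $R(\delta z)/\gamma=o(1+z)$. Put
\[
W_\lambda(z)=(\Pi-\Xi)(\delta z)/\gamma,\qquad W^0_\lambda(z)=(\Pi_0-\Xi)(\delta z)/\gamma .
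\]
Let $\cG$ be the $\sigma$-field that records $t$, $d$ and $\min(t+d+s,0)$ for every request that starts before $0$.

\begin{lemma}\label{cond}
On $\cE$, the variable $\Delta(0)$ equals a $\cG$-measurable variable $\tilde\Delta$. There is an event $\cE'\in\cG$, whose complement has negligible probability, such that the following hold conditionally on $\cG$ and uniformly on $\cE'$.
\begin{enumerate}[(a)]
\item $W_\lambda\Rightarrow W$ and $W^0_\lambda\Rightarrow W(z)-z^2/2$, locally uniformly on $[0,\infty)$.
\item For each fixed $k$ and all $1\le A\le\lambda^{-1/4}/\delta$, the variables $\sup_{z\le A}|W_\lambda(z)|$ and $\sup_{z\le A}(W_\lambda^0(z)+cz^2)^+$ have $k$th moments $O(A^{k/2})$.
\item For the same $A$, the probability that $W_\lambda(A)\ge2\sqrt A$ is at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{crit}(b)]
We have $\lambda Bv\ge\E[N(0)-Y(0)]\ge\E(N(0)-C)^+\ge c\sqrt\lambda$. Thus $\gamma B\ge c\lambda^{-1/6}$, and negligible terms stay negligible after division by $\gamma B$. Define a measure on $[0,\infty)$ by
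\[
\nu_\lambda(dj)=\P(\tilde\Delta/\gamma\in dj,\ \cE')/(\gamma B).
\]
We first show that $\nu_\lambda$ converges vaguely to Lebesgue measure.

The increase of the running maximum of $V$ over $[0,x]$ is $V(x)-V(0)+\Delta(x)-\Delta(0)$. By stationarity, its mean is $\lambda Bx$. Hence
\begin{equation}\label{loc}
\E\Big(\max_{[0,A\delta]}V-V(0)-\Delta(0)\Big)^+=\lambda BA\delta=\gamma^2B\,\frac{A}{2\bar F(d^*)},
\end{equation}
where we used $\gamma^2=2\lambda\bar F(d^*)\delta$.

Take $A=a^2$. Since $R\ge0$, Lemma \ref{cond}(c) gives $\nu_\lambda[0,a]=O(a)$ for $1\le a\le c\lambda^{1/24}$. The total mass is $O(\lambda^{1/6})$, so
\begin{equation}\label{growth}
\nu_\lambda[0,a]=O(a^4)\qquad\text{for all }a\ge1 .
\end{equation}
Let $\nu$ be any vague limit point. Fix $A>0$, condition on $\cG$ in \eqref{loc}, and use \eqref{dec} and Lemma \ref{cond}(a). Large values of $j$ are controlled by Lemma \ref{cond}(b) and \eqref{growth}. We obtain
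\[
\int\E\big(\max_{[0,A]}W-j\big)^+\,\nu(dj)=A/2\qquad\text{for all }A>0 .
\]
Now let $A$ be an independent exponential time with rate $\kappa^2/2$. The maximum of $W$ up to this time is exponential with rate $\kappa$. Therefore $\int e^{-\kappa j}\nu(dj)=1/\kappa$ for all $\kappa>0$, and $\nu$ is Lebesgue measure.

Fix $z\ge0$. By Lemma \ref{argmax} and \eqref{hor}, on $\cE$ the event $\theta(0)>\delta z$ occurs exactly when the maximum of $V_0-V_0(0)$ over $(\delta z,O(\eta)]$ is at least both $\tilde\Delta$ and its maximum over $[0,\delta z]$.

Use \eqref{dec} to express this event through $W^0_\lambda$, up to an error $o(1+z')$ at position $\delta z'$. Lemma \ref{cond}(b), applied on dyadic shells, localizes the maximizer. It also bounds the conditional probability of the event by $O(j^{-5})$ when $\tilde\Delta/\gamma=j\ge1$. By Lemma \ref{cond}(a), for almost every $j$ this conditional probability converges to $\P(M_+>j,\,X_+>z)$ whenever $\tilde\Delta/\gamma\to j$. Together with \eqref{growth}, this gives
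\[
\frac{\P(\theta(0)>\delta z)}{\gamma B}\to\int_0^\infty\P(M_+>j,\,X_+>z)\,dj=\E[M_+;X_+>z].
\]
Both sides are monotone in $z$, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform in $z$, and \eqref{Qtheta} completes the proof.
\end{proof}

\subsection{Discussion of the Results}

\paragraph{Comparison with the infinite-server bound.}
That bound asks whether a walk reaches a given height, and it lets rejected requests occupy capacity. Lemma \ref{argmax} removes their ends from the walk, and then only the location of the maximum matters. At $C=\rho$, the infinite-server bound for an immediate request is at least $\P(N(0)\ge C)\to1/2$. The true probability is of order $C^{-1/6}$.

\paragraph{Comparison with Erlang's formula.}
\citet{LS} also raise the question of how well a two-station tandem model approximates the system. That model decides at the start of service, so it obeys Erlang's formula. When $\rho/C$ tends to a limit above one, its mean idle capacity stays bounded, in contrast to \eqref{idle}.

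The two models can also differ in the Halfin--Whitt regime. Let $\mu_0=\E[S\mid D=0]$. By \eqref{hor} and \eqref{Qtheta}, $\E[N(0)-Y(0)]\sim\lambda B\mu_0$. Hence
\begin{equation}\label{lb}
\ell(\beta)\mu_0\ge\E\xi(0)^+>-\beta .
\end{equation}
Erlang's constant is asymptotic to $-\beta/\E S$ as $\beta\to-\infty$ \citep{Jag}. So if $\mu_0<\E S$, Erlang's formula underestimates blocking at leading order for all sufficiently negative $\beta$.

\section{Applications in Revenue Management}\label{rm}

Suppose that class $k$ pays $r_k>0$ per unit of service time, that the $r_k$ are distinct, and that each class has a density as in Assumption \ref{ass}. Let the class arrival rates grow in proportion to $C$. The knapsack linear program fills the load $C$ with classes in decreasing order of $r_k$. Its value $\mathrm{LP}$ bounds the revenue rate of every policy \citep{LR,LS}. Assume that it selects a strictly fractional share of a marginal class $M'$.

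The improved class selection policy (ICSP) of \citet{LS} selects classes in the same way up to the load $(1-\epsilon)C$, and accepts each selected request that fits. We allow $\epsilon$ to be negative. Let $\lambda$ be the arrival rate of selected requests. Compute $\ell$ and $\E[rS\mid D=0]$ for the mixture of classes selected at $\epsilon=0$.

\begin{corollary}\label{icsp}
In this setting, if $\epsilon C/\sqrt\lambda\to\beta\in\mathbb R$, then the revenue rate of the ICSP satisfies
\[
\mathrm{LP}-\mathcal R(\mathrm{ICSP})=\big(r_{M'}\beta+\ell(\beta)\,\E[rS\mid D=0]+o(1)\big)\sqrt\lambda .
\]
\end{corollary}

\begin{proof}
The selected requests have revenue rate $\mathrm{LP}-r_{M'}\epsilon C$. Their density is within $O(\lambda^{-1/2})$ of the density at $\epsilon=0$, with uniform bounds and Lipschitz constant. This perturbation affects neither our estimates nor the limits of $g_0$ and $\xi_\lambda$, so Theorem \ref{crit}(a) applies. By \eqref{hor} and \eqref{Qtheta}, up to negligible terms, blocking does not depend on class or length and is confined to $d=O(\eta)$. Revenue is therefore lost at rate $\lambda B(\E[rS\mid D=0]+o(1))$.
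\end{proof}

\citet{CLS} bound this loss from above. Corollary \ref{icsp} gives its leading term, which is positive by \eqref{lb}. With a single overloaded class, accepting every request that fits loses only $r_1\E I$, which is of order $C^{1/3}$ by \eqref{idle}.

\section{Conclusion}\label{con}

We end with three open problems. (a) If service times are integers and reservation times are continuous, the ends of accepted requests inherit the fine structure of earlier starts. Lemma \ref{argmax} still holds, but our deconvolution does not apply. (b) If very short stays are common, they can fill the gaps behind the sold-out horizon, and we expect a different limit. (c) In a network, a request must clear the horizons of several pools, whose joint law is not known.

\section*{Appendix}
\subsection*{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{geom}]
The position $x''=\theta(t+)>y$ is full at time $t+$, and $\tau=t$ on $[y,x'')$. If $x''\le t+u$, take $x=x''$. Otherwise, note that all starts recorded by time $t$ lie before $t+u$. Thus $Y_{t+}$ is nonincreasing from $t+u$ onward, and all of $[t+u,x'']$ is full. Take $x=\max(y,t+u)$.

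In both cases $x-y=k-h(y)$. Also $k=h(x-)$ if $x>y$, and $k=h(y)$ if $x=y$. A late request with start $y$ arrives after $t$ and covers $(y,y+1]$. If $0<x-y<1$, it covers $x$. If $x=y$, it covers the full positions just to the right of $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
Each count, minus its compensator, is the terminal value of a martingale in arrival time with unit jumps. Its predictable variation is the compensator $n$. Freedman's inequality in continuous time \citep{vdG} states that
\[
\P(|\text{count}-n|\ge a,\ n\le b)\le2\exp\{-a^2/(2(a+b))\}.
\]
Take $b=1,2,4,\dots$ and $a=L\sqrt b+L^2$. Each probability is at most $2e^{-cL^2}$. Take a union bound over the $O(L)$ relevant values of $b$, and over all $J$, $J'$ and $x$ on the grid $\lambda^{-1}\mathbb Z$. Only polynomially many choices matter.

Except with negligible probability, each relevant grid cell contains at most $L^2$ arrival times, starts and ends. Rounding to the grid then changes a count by $O(L^2)$ and its compensator by $O(1)$.
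\end{proof}

\begin{proof}[Proof of Lemma \ref{mp}]
Let $\chi$ be the indicator of $[1,v]$. Choose $j\ge2$ with $j(v-1)>v+3$, and put $\Lambda=jv$. Iterating the hypothesis $j$ times gives $e(y_0)\ge c^j(\chi^{*j}*e)(y_0)-O(\varepsilon)$. The function $\chi^{*j}$ is continuous and positive on $(j,jv)$. It is therefore bounded below on a closed subinterval of length $v+3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Interpolate $M$ linearly on the grid $d^*+\lambda^{-1}\mathbb Z$, and rescale to obtain $\tilde M$. On $\cE$, interpolation changes $M$ by $O(L^2)=o(\gamma)$ in the stated range.

The increment $M(x)-M(x')$ is the terminal value of a martingale with jumps at most one and predictable variation at most $2\lambda|x-x'|$. By Freedman's inequality, its fourth moment is $O(\lambda^2|x-x'|^2)$ for distinct grid points. Hence $\E|\tilde M(z)-\tilde M(z')|^4=O(|z-z'|^2)$ for all $z,z'$. Kolmogorov's criterion and scaling give tightness and the bound on the supremum.

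A fixed linear combination of values $M(d^*+\delta z_i)/\gamma$ is also the terminal value of a martingale, with jumps $O(1/\gamma)$. Since $S\ge1$, no request both starts and ends in the window involved. On that window, starts contribute predictable variation at rate $\lambda\bar F(y)\sim\lambda\bar F(d^*)$. By Proposition \ref{rate}(b), clear ends contribute at rate $\lambda\Phi\sim\lambda\bar F(d^*)$ on $\cE$. As $\gamma^2=2\lambda\bar F(d^*)\delta$, the total predictable variation converges in probability to the variance of the same combination of the $W(z_i)$. Martingales with vanishing jumps and a deterministic limiting predictable variation are asymptotically normal \citep[Chapter 5]{LiSh}. This gives the finite-dimensional limits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mean}]
Since $\psi$ grows at least linearly, $X$ and $W(X)$ have all moments. Let $X(t)$ be the largest maximizer in the definition of $G(t)$. It is nondecreasing because $\psi$ is convex, and $X(t)-t$ has the law of $X$. By the envelope theorem, for almost every $t$,
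\[
G'(t)=\psi'(X(t)-t)-\psi'(-t).
\]
Thus $G$ is nonincreasing while $X(t)<0$, and nondecreasing afterwards. So $G(0)-\inf G=\int_0^\infty(G')^-+\int_{-\infty}^0(G')^+$. Its expectation is
\[
\E\int_0^\infty\Big[(\psi'(-t)-\psi'(X))^++(\psi'(X)-\psi'(t))^+\Big]dt=\E[X\psi'(X)-\psi(X)].
\]
Since $G(0)=W(X)-\psi(X)$, we get $\E\inf G=\E[W(X)-X\psi'(X)]$.

Brownian scaling gives $\E\max_z\{aW(z)-\psi(z)\}=\E\max_z\{W(z)-\psi(z/a^2)\}$. Differentiate at $a=1$. This is justified by uniqueness of the maximizer and by moment bounds that are uniform for $a$ near $1$. The result is $\E W(X)=2\E[X\psi'(X)]$, which proves the lemma. For $\alpha=\infty$, this last identity is known; see \citet{Jan}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cond}]
Consider the system that ignores requests starting at or after $0$ and cuts all other intervals at $0$. Its decisions are $\cG$-measurable. On $\cE$, \eqref{hor} shows that no positive position is full at time $-1$. By induction over arrivals, the two systems make the same decision on each request that starts before $0$ and arrives before $-1$. These include all requests that end before $0$. Since $\Delta(0)$ depends only on their decisions and on the starts before $0$, this defines $\tilde\Delta$.

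Given $\cG$, the processes $\Pi$ and $\Pi_0$ are Poisson with rates $\lambda$ and $\lambda\bar F(x)$, and are independent of $\Xi$. The process $\Xi(x)$ is a sum of independent indicators, one for each request covering $0$. For a request with reservation time $d$ and start $-r$, the indicator has mean
\[
q(x)=\frac{\P(r\le S<r+x\mid D=d)}{\P(S\ge r\mid D=d)} .
\]
The pairs $(r,d)$ form a Poisson process with intensity $\lambda f(d)\P(S\ge r\mid D=d)$, and $\P(S\ge r\mid D=d)\ge c(v-r)$. For $1/\lambda\le x\le\lambda^{-1/4}$, it follows that
\[
\E\sum q(x)=\lambda x,\qquad\E\sum q(x)^2=O\Big(\lambda\int_0^v\frac{\min(x,v-r)^2}{v-r}\,dr\Big)=O(\lambda x^2L).
\]
Apply Bernstein's inequality on a grid of mesh $1/\lambda$, and use monotonicity in $x$. Except with negligible probability, for all $x\le\lambda^{-1/4}$,
\[
\sum q(x)=\lambda x+O(L^{3/2}\sqrt\lambda\,x+L^2),\qquad\sum q(x)^2=O(\lambda x^2L+L^2).
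\]
Let $\cE'$ be this event. On $\cE'$, the conditional mean of $W_\lambda(z)$ is $o(1+\sqrt z)$ throughout the range considered. The mean of $W^0_\lambda(z)-W_\lambda(z)$ is $-(\lambda/\gamma)\int_0^{\delta z}F$. It is at most $-cz^2$ and converges to $-z^2/2$. For fixed $z\le z'$, the conditional covariance of $\Xi(\delta z)/\gamma$ and $\Xi(\delta z')/\gamma$ tends to $z/2$, and the same holds for $\Pi$ and $\Pi_0$. Lindeberg's theorem gives the finite-dimensional limits in (a).

For suprema, symmetrize the indicators with independent signs. Given the ends, the symmetrized process is a simple random walk in their order. By Doob's inequality, the supremum of the centered increments of $\Xi$ over an interval with conditional mean count $n$ has $k$th moment $O((1+n)^{k/2})$. The same bound holds for $\Pi$ and $\Pi_0$. This gives tightness in (a), and it gives (b).

Finally, put $x=A\delta$. By Chebyshev's inequality, $\Xi(x)\le\lambda x+O(\sqrt{\lambda x})$ with conditional probability at least $1/2$. Independently, $\Pi(x)$ exceeds $\lambda x$ by any fixed multiple of $\sqrt{\lambda x}$ with probability bounded below. Since $\sqrt{\lambda x}\asymp\gamma\sqrt A$, this proves (c).
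\end{proof}

\end{document}
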